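\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Endogenous cycles and chaos in the Mean Field Game\\ of mutual holding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the long-time behavior of the bang-bang equilibrium of the mutual holding game of Djete and Touzi, and of its graphon version by Cui, Deng and Xiang. For identical agents with a bounded, strictly decreasing drift that changes sign, we show that there is exactly one stationary equilibrium. We then construct such economies, with state-dependent volatility, in which the holding network alternates forever between almost empty and almost complete. This happens from every initial law with second moment below a prescribed bound, and it persists in the $N$-agent system for a time exponential in $N$. The oscillations can be arbitrarily complicated. For every continuous self-map of $[2,3]$, there are an economy and initial laws for which the durations of the successive holding phases iterate this map, up to a prescribed error. In one suitable economy, every sequence of durations in $[2,3]$ is realized, up to that error, by some equilibrium. The key step is a reduction of the equilibrium dynamics, uniformly in time, to a renewal equation whose kernel can be chosen freely.
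\end{abstract}

\section{Introduction}\label{sec:intro}
We study whether optimal equity cross-holding can, by itself, destabilize an economy. The framework is the mean field game of Djete and Touzi \cite{DT}. Every agent receives an idiosyncratic income and may hold shares of all the others. In equilibrium an agent is held by everybody when the drift of her equity is nonnegative, and by nobody otherwise. Being held divides her volatility by two.

Default was added to this model in \cite{DGT} and common noise in \cite{BDT}. Cui, Deng and Xiang \cite{CDX} let the incomes interact through a graphon, and obtained the equilibrium together with approximate Nash equilibria of the finite game. Financial stability is the motivation given in \cite{DT,DGT}, and the evidence in these two papers points to stabilization: the volatility is reduced, and the simulations of \cite{DGT} show fewer defaults. The equilibrium strategy does not depend on the horizon, so it defines a dynamical system on $[0,\infty)$. To our knowledge, the long-time behavior of this system has not been studied.

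To isolate the effect of the holdings, we consider identical agents whose incomes are independent and mean-reverting (Assumption \ref{ass}). Left alone, such a population converges to a steady state from every initial law.

Our contributions are three. First, mutual holding never creates a second steady state (Proposition \ref{prop:steady}), but it can prevent convergence to the first. We construct economies in which the fraction of held agents swings between almost $0$ and almost $1$ forever, from all initial laws with a given bound on the second moment (Theorem \ref{thm:cycles}). Second, the model can reproduce any one-dimensional dynamics. For suitable coefficients and initial laws, the durations of the holding phases follow a prescribed continuous interval map up to a small error, and a single economy can exhibit all sequences of durations in $[2,3]$ up to that error (Theorem \ref{thm:chaos}). Third, the cycles of Theorem \ref{thm:cycles} are followed by the $N$-agent system of \cite{DT,CDX} for an exponentially long time (Theorem \ref{thm:N}).

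The mechanism is a delayed feedback. The income from holdings comes mostly from distressed agents, whose drift is largest. When everybody is held, volatility is low and few agents move towards distress. After a delay the holding income falls, the drift of the typical agent turns negative, and she is dropped. Volatility then rises and the process restarts. We show that the drift can be shaped so as to give this delay any prescribed distribution.

The idea that low volatility breeds instability is familiar in economics, see \cite{BS}. Periodic laws for McKean--Vlasov equations go back to Scheutzow \cite{Sc}. Oscillations caused by delayed inhibition appear in \cite{DL}, oscillating mean field games in \cite{Ci}, and systemic transitions for bistable agents in \cite{GPY}. Theorem \ref{thm:chaos} is in the spirit of the realization theorems of Smale \cite{Sm}, Boldrin and Montrucchio \cite{BM}, and Fiedler and Pol\'a\v{c}ik \cite{FP}. In those works the interaction or the objective is part of the construction. Here the interaction is dictated by the game, the utility plays no role, and we may only choose two functions of one agent's own state. We borrow from an der Heiden and Mackey \cite{AM} the idea of reducing a delayed relay to an interval map, and from total positivity \cite{Ka} the monotonicity used in Lemma \ref{lem:front}.

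Section \ref{sec:results} formulates the problem and states the results. Section \ref{sec:renewal} derives the renewal equation. Sections \ref{sec:cycles} and \ref{sec:chaos} contain the proofs of the theorems.

\subsection{Notations}
\noindent\textbf{Graphons.}\ \ A graphon is a symmetric measurable $G:[0,1]^2\to[0,1]$. For a probability measure $\mu$ on $[0,1]\times\R$, we set $[G\mu](u):=\int_{[0,1]}G(u,v)\mu(\dd v,\cdot)$.

\noindent\textbf{Functions.}\ \ The symbol $*$ is convolution in time, and $\|\cdot\|_1$ is the norm of $L^1(\R)$. Kernels defined on $[0,\infty)$ are extended by zero. The standard Gaussian density is $\varphi$.

\section{Main results}\label{sec:results}
\subsection{Problem formulation}
\begin{assumption}\label{ass}
The functions $b,\sigma:\R\to\R$ are bounded and Lipschitz, $\inf\sigma>0$, and $b$ is strictly decreasing with $b(-\infty)>0>b(+\infty)$.
\end{assumption}
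We call such a pair a \emph{mean-reverting economy}. It satisfies the conditions imposed on the coefficients in both \cite{DT} and \cite{CDX}.

\subsubsection{N-agent game}
Agent $i$ holds the fraction $\pi^{i,j}/N$ of agent $j$, where $\pi^{i,j}\in[0,1]$, so that
\[
\dd X^i_t=\frac1N\sum_{j}\pi^{i,j}_t\dd X^j_t-\frac1N\sum_j\pi^{j,i}_t\dd X^i_t+b(X^i_t)\dd t+\sigma(X^i_t)\dd W^i_t .
\]
She maximizes the expected utility of her terminal equity. For a probability measure $\mu$ on $\R$, let $c(\mu)\ge0$ be the unique solution of $2c=\int(b+c)^+\dd\mu$. Let $\mu^N_t$ be the empirical measure. The approximate Nash equilibrium of \cite[Theorem 2.8]{CDX} is $\pi^{i,j}_t=h^j_t:=\one_{\{b(X^j_t)+c(\mu^N_t)\ge0\}}$. With $H^N_t:=\frac1N\sum_jh^j_t$, it gives
\begin{equation}\label{eq:N}
(1+h^i_t)\dd X^i_t=\big(b(X^i_t)+c(\mu^N_t)\big)\dd t+\sigma(X^i_t)\dd W^i_t+\frac{1}{N(2-H^N_t)}\sum_jh^j_t\sigma(X^j_t)\dd W^j_t .
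\end{equation}

\subsubsection{Equilibrium dynamics}
Let $U$ be a uniform label and $\mu_t:=\mathcal L(U,X_t)$. We allow a bounded measurable interaction $e$ in the drift, and put $b_t:=b(X_t)+e(t,X_t,[G\mu_t](U))$. The limiting dynamics are
\begin{equation}\label{eq:MV}
\dd X_t=\frac{(b_t+c_t)\dd t+\sigma(X_t)\dd W_t}{1+h_t},\qquad h_t=\one_{\{b_t+c_t\ge0\}},\qquad 2c_t=\E(b_t+c_t)^+ .
\end{equation}
Unless stated otherwise $e=0$, and we then drop the label. The number $c_t$ is the income from holdings, and $H_t:=\Prob(h_t=1)$ is the fraction of held agents.

In this paper, an \emph{equilibrium} is a weak solution of \eqref{eq:MV} on $[0,\infty)$. For $e=0$, one exists whenever the initial law has a moment of order $p>2$, by \cite[Theorem 4.5]{DT} and concatenation. Its restriction to any $[0,T]$ solves the game for every nondecreasing Lipschitz utility \cite[Corollary 4.6]{DT}. See \cite[Theorem 2.5]{CDX} for the graphon case. We never use uniqueness for \eqref{eq:MV}.

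Notice that $(X_{\lambda t})_{t\ge0}$ solves \eqref{eq:MV} for $(\lambda b,\sqrt\lambda\sigma,\lambda e)$, and similarly for \eqref{eq:N}. We may therefore change the unit of time freely.

\subsection{Steady state and cycles}
\begin{proposition}\label{prop:steady}
A mean-reverting economy has exactly one stationary equilibrium law.
\end{proposition}
\begin{proof}
Freeze $c\ge0$ in \eqref{eq:MV}, and write $h=\one_{\{b+c\ge0\}}$ and $B=(b+c)/(1+h)$. The resulting diffusion has an invariant probability $\pi_c$ exactly when $c<-b(+\infty)$. It is then unique, with density proportional to
\[
\rho_c(x):=\frac{(1+h(x))^2}{\sigma^2(x)}\exp\int_0^x\frac{2(b+c)+2(b+c)^+}{\sigma^2}.
\]
We have $\int B\,\dd\pi_c=0$ and $b+c=B+\frac12(b+c)^+$. Hence
\[
\Phi(c):=\int b\,\dd\pi_c=\frac12\int(b+c)^+\dd\pi_c-c>-c,
\]
and stationary equilibria correspond to the zeros of $\Phi$. This function is continuous and $\Phi(0)>0$. As $c\uparrow-b(+\infty)$, the mass of $\pi_c$ escapes to $+\infty$, so $\Phi(c)\to b(+\infty)<0$.

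For $c<c'$, we pass from $\rho_c$ to $\rho_{c'}$ in two steps. We first multiply by $4$ on $\{-c'\le b<-c\}$. This lowers the mean of $b$, because $b<\Phi(c)$ there. We then multiply by a strictly increasing function, which lowers it strictly. So $\Phi$ is strictly decreasing.
\end{proof}

\begin{definition}
An equilibrium is \emph{$\epsilon$-cyclic}, with switching times $0=t_0<t_1<\cdots\to\infty$, if on each $[t_k+\epsilon,t_{k+1}-\epsilon]$ we have $H_t\le\epsilon$ when $k$ is even, and $H_t\ge1-\epsilon$ when $k$ is odd. We call $[t_k,t_{k+1}]$ a \emph{bust} in the first case and a \emph{boom} in the second. The length of the $k$-th boom is $T_k:=t_{2k}-t_{2k-1}$.
\end{definition}

\begin{theorem}\label{thm:cycles}
For all $K\ge1$ and $\epsilon\in(0,\frac1{10})$, there is a mean-reverting economy with the following property. For every graphon $G$ and every interaction with $|e|\le K$, every equilibrium with $\E X_0^2\le K$ is $\epsilon$-cyclic, with $|t_{k+1}-t_k-1|\le\epsilon$ for all $k$. When $e=0$, the law of $X_t$ has no weak limit as $t\to\infty$.
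\end{theorem}

\subsection{Arbitrary dynamics}
\begin{theorem}\label{thm:chaos}
Let $\epsilon\in(0,\frac1{10})$.
\begin{itemize}
\item[\textup{(i)}] For every continuous $f:[2,3]\to[2,3]$, there are a mean-reverting economy, a number $P\ge10$ and initial laws $(\nu_x)_{x\in[2,3]}$ with finite moments of all orders, such that the following holds. Every equilibrium started from $\nu_x$ is $\epsilon$-cyclic, its busts after the first have lengths in $[P-\epsilon,P]$, and, with $T_0:=x$,
\[
|T_{k+1}-f(T_k)|\le\epsilon\qquad\text{for all }k\ge0 .
\]
\item[\textup{(ii)}] There is a mean-reverting economy such that, for every sequence $(a_k)_{k\ge1}$ in $[2,3]$, some equilibrium is $\epsilon$-cyclic with $|T_k-a_k|\le\epsilon$ for all $k\ge1$.
\end{itemize}
\end{theorem}

\begin{remark}
The coefficients in \textup{(ii)} do not depend on time or on the sequence, and there is no common noise. The deterministic function $t\mapsto H_t$ can nevertheless encode any outcome of infinitely many coin tosses. This is the sense in which we speak of chaos.
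\end{remark}

\begin{remark}
The economies in these theorems are constructed for the purpose. Their volatility varies over a wide range, and $\sup|b|$ is large compared with $K$. The quantity that oscillates with full amplitude is the fraction of held agents; the law of equity may move much less. We make no claim about constant volatility or Ornstein--Uhlenbeck incomes.
\end{remark}

\subsection{The N-agent system over long horizons}
\begin{theorem}\label{thm:N}
The economy in Theorem \ref{thm:cycles} can be chosen so that the following holds for some $\alpha>0$ and all large $N$. For every weak solution of \eqref{eq:N} with $\frac1N\sum_i|X_0^i|^2\le K$ a.s., with probability at least $1-e^{-\alpha N}$, the process $H^N$ is $\epsilon$-cyclic on $[0,e^{\alpha N}]$, with random switching times satisfying $|t_{k+1}-t_k-1|\le\epsilon$.
\end{theorem}
The approximate Nash property in \cite{CDX} concerns a fixed horizon. We do not estimate the Nash error on horizons that grow with $N$.

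\section{Reduction to a renewal equation}\label{sec:renewal}
Fix $K\ge1$, $\bar c\in(0,\frac14]$, and a continuous probability density $\kappa$ with compact support in $(0,\infty)$. Let $\delta$ and $S$ be the smallest and largest points of the support, and let $\bar\kappa(s):=\int_s^\infty\kappa$. For large $n$, put $R:=n^{1/4}$ and $M:=e^{Sn}$. Choose smooth functions $\varsigma,\Lambda$ on $[0,\infty)$, both constant on $[2M,\infty)$, such that
\begin{itemize}
\item $0\le\varsigma'\le1$, and $\varsigma(r)=r$ for $r\le M$;
\item $0\le\Lambda'\le2$, $\Lambda=0$ on $[0,e^{\delta n}]$, and $\Lambda(2M)\ge M$;
\item $4n\Lambda'(e^{ns})\to\kappa(s)/\bar\kappa(s)$ locally uniformly on $[0,S)$, as $n\to\infty$.
\end{itemize}
The last condition only concerns $\Lambda$ on $[0,M]$, so these requirements are compatible. Up to the unit of time, all our economies have the form
\begin{equation}\label{eq:coef}
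b(x)=-\bar c-\tanh(x/R)-\operatorname{sgn}(x)\Lambda(1+|x|),\qquad\sigma(x)=\varsigma(1+|x|).
\end{equation}
They satisfy Assumption \ref{ass}.

We call a process $X$ \emph{admissible} on a time interval starting at $0$ if $\E X_0^2\le K$ and
\begin{equation}\label{eq:adm}
\dd X_t=\theta_t\dd t+\frac{-\operatorname{sgn}(X_t)\Lambda(1+|X_t|)\dd t+\sigma(X_t)\dd W_t}{1+h_t},
\end{equation}
where $\theta,h$ are progressively measurable, $|\theta_t|\le4$, $h_t\in\{0,1\}$, and $h_t=1$ on $\{X_t\le-R\}$. Below, constants $C$ do not depend on $n$, and $o(1)$ refers to $n\to\infty$. Both are \emph{uniform in time and over admissible processes}.

With $a_R:=(1+R)/(2R)$, define
\[
\psi(x):=1+a_R\int_{-R}^R\frac{(\xi-x)^+}{(1+|\xi|)^2}\dd\xi .
\]
Then $\psi=1+|x|$ on $(-\infty,-R]$ and $\psi=1$ on $[R,\infty)$. Moreover $-1\le\psi'\le0$, $\sigma|\psi'|\le C\psi$ and $\sigma^2\psi''=a_R\one_{\{|x|<R\}}$. By It\^o's formula,
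\begin{equation}\label{eq:psi}
\dd\psi(X_t)=\tfrac12\big(\iota_t-\Lambda(\psi(X_t))\big)\dd t+\frac{(\sigma\psi')(X_t)}{1+h_t}\dd W_t,\qquad
\iota_t:=\frac{a_R\one_{\{|X_t|<R\}}}{(1+h_t)^2}+2\theta_t\psi'(X_t),
\end{equation}
and $|\iota_t|\le9$. We set
\[
J_t:=\E\,\iota_t,\qquad y_t:=\E\,\Lambda(\psi(X_t))=\E[\Lambda(1+|X_t|);X_t<0].
\]
Thus $J$ measures the flow towards distress, and $y$ is the income of the distressed agents.

\subsection{Technical lemmas}
Let $V_0(r):=\sqrt r$ for $r\le4M$, and $V_0(r):=2\sqrt Me^{(r-4M)/(8M)}$ for $r\ge4M$. This function is $C^1$ on $(0,\infty)$. Let $V(x):=V_0(1+|x|)$ for $|x|\ge1$, with a smooth extension $V\ge1$ to $[-1,1]$ that does not depend on $n$.

\begin{lemma}\label{lem:tail}
For large $n$ and admissible $X$, we have $\Prob(V(X_t)\ge\rho)\le C/\rho$ for $0<\rho\le M^2$, where $C$ depends only on $K$. In particular $\Prob(|X_t|\ge\rho)\le C\rho^{-1/2}$ for $1\le\rho\le M$.
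\end{lemma}
\begin{proof}
We have $\varsigma(r)\ge r/4$ on $[0,4M]$. Beyond $4M$ we have $\varsigma\le2M$ and $\Lambda\ge M$. Hence, with $\lambda:=2^{-10}$,
\begin{equation}\label{eq:lyap}
\tfrac a2\varsigma^2V_0''-\tfrac12\Lambda V_0'\le-2\lambda V_0\qquad\text{for all }a\in[\tfrac14,1].
\end{equation}
Also $4|V'|\le\lambda V+C$ for large $n$. So the drift of $V(X_t)$ is at most $C-\lambda V(X_t)$, and $\E[V(X_t);|X_0|\le M]\le C$. We conclude by Markov's inequality, since $\Prob(|X_0|>M)\le KM^{-2}$.
\end{proof}

Let $\dd Q=-\frac12\Lambda(Q)\dd\tau+\frac12\varsigma(Q)\dd W$ on $[0,\infty)$. Define the smooth functions
\[
v(\tau,r):=\E[\Lambda(Q_\tau)\mid Q_0=r],\qquad q:=\tfrac12\partial_rv,
\]
and let $\kappa_n(\tau):=\kappa(\tau/8n)/(8n)$.

\begin{lemma}\label{lem:kernel}
We have $0\le q\le1$ and $v(\tau,r)\le4M\min\{1,e^{-2\lambda\tau}V_0(r)\}$. Moreover $q(\tau,r)\le Cn^{-1/2}$ for $r\le n^4$, and
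\[
\int_0^\infty\sup_{1\le r\le n^4}|r\partial_rq(\tau,r)|\,\dd\tau\le Cn^{-1/2},\qquad
\int_0^\infty\sup_{1\le r\le n^4}|q(\tau,r)-\kappa_n(\tau)|\,\dd\tau=o(1).
\]
\end{lemma}
\begin{proof}
The bound on $v$ follows from \eqref{eq:lyap} and $\Lambda\le4M\min\{1,V_0\}$. Differentiating the backward equation and using the Feynman--Kac formula, we get
\[
q(\tau,r)=\E_r\Big[\tfrac12\Lambda'(\tilde Q_\tau)e^{-\frac12\int_0^\tau\Lambda'(\tilde Q_s)\dd s}\Big],\qquad
\dd\tilde Q=\big(\tfrac14\varsigma\varsigma'-\tfrac12\Lambda\big)(\tilde Q)\dd\tau+\tfrac12\varsigma(\tilde Q)\dd W .
\]
Hence $0\le q\le1$ and $\|q(\cdot,r)\|_1\le1$.

Below level $M$, the process $\log\tilde Q$ has volatility $\frac12$ and drift $\frac18-\Lambda(\tilde Q)/(2\tilde Q)$. For each $s<S$, we have $\Lambda(r)/r=O(1/n)$ on $(0,e^{ns}]$. So, when $\tilde Q_0=1$, the process $n^{-1}\log\tilde Q_{8ns}$ converges to $s$ in probability, locally uniformly on $[0,S)$. Fatou's lemma gives $\liminf_n8n\,q(8ns,1)\ge\kappa(s)$. The function $8n\,q(8n\cdot,1)$ has mass at most one and $\kappa$ has mass one. Therefore $\|q(\cdot,1)-\kappa_n\|_1\to0$.

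For $r<e^{\delta n}$, put $L:=\delta n-\log r$. The strong Markov property gives $q(\cdot,r)=p_L*q(\cdot,e^{\delta n})$, where
\[
p_L(\tau)=\sqrt{2/\pi}\,L\tau^{-3/2}e^{-2(L-\tau/8)^2/\tau}
\]
is the density of the hitting time of $L$ by $\tau/8+W_\tau/2$. For $L\ge1$ we have $p_L\le CL^{-1/2}$, which gives the pointwise bound on $q$. Next, $\partial_L\log p_L=1/L+1/2-4L/\tau$ has mean zero under $p_L$. The Fisher information is therefore
\[
\int(L^{-2}+4/\tau)\,p_L(\tau)\dd\tau=2L^{-2}+(2L)^{-1}.
\]
Hence $\|\partial_Lp_L\|_1\le CL^{-1/2}$. Differentiating $p_{L+L'}=p_L*p_{L'}$ in $L$ and $L'$ then gives $\|\partial^2_Lp_L\|_1\le C/L$.

As $r$ ranges over $[1,n^4]$, $L$ ranges over an interval of length $4\log n$. On that interval,
\[
\big\|\sup\nolimits_L|\partial_Lp_L|\big\|_1\le Cn^{-1/2}+Cn^{-1}\log n .
\]
This proves the first integral bound. Integrating it in $\log r$ proves the second.
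\end{proof}

\subsection{The renewal equation}
\begin{proposition}\label{prop:renewal}
For admissible $X$, we have $y_t=\int_0^t\kappa_n(t-s)J_s\,\dd s+o(1)$.
\end{proposition}
\begin{proof}
Let $s_0:=(t-2Sn/\lambda)^+$. Apply It\^o's formula to $v(t-s,\psi(X_s))$ on $[s_0,t]$. By \eqref{eq:psi},
\begin{equation}\label{eq:ito}
y_t=\E\,v(t-s_0,\psi(X_{s_0}))+\E\int_{s_0}^t\Big[q\,\iota_s+\partial_rq\Big(\frac{(\sigma\psi')^2(X_s)}{(1+h_s)^2}-\frac{\varsigma^2(\psi(X_s))}{4}\Big)\Big]\dd s,
\end{equation}
where $q$ and $\partial_rq$ are evaluated at $(t-s,\psi(X_s))$.

The factor multiplying $\partial_rq$ vanishes on $\{X_s\le-R\}$. Elsewhere it is bounded by $C\psi^2\le CR\psi$. By Lemma \ref{lem:kernel}, this term contributes $O(Rn^{-1/2})=o(1)$.

On $\{\psi(X_s)\le n^4\}$, we may replace $q$ by $\kappa_n(t-s)$ at a cost $o(1)$. The complementary event has probability $O(n^{-2})$ by Lemma \ref{lem:tail}, and $t-s_0=O(n)$. So the term $q\,\iota_s$ gives the stated convolution up to $o(1)$.

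It remains to bound the first term in \eqref{eq:ito}. If $s_0>0$, then $e^{-2\lambda(t-s_0)}=M^{-4}$. Since $V_0\circ\psi\le V+R$, splitting according to whether $V(X_{s_0})<M^2$ bounds this term by $4M^{-3}(M^2+R)+C/M$. If $s_0=0$, we use $v(\tau,0)=0$. It gives $v\le2r$ for all $r$, and $v\le Crn^{-1/2}$ for $r\le1+R$. The term is then at most $CRn^{-1/2}+CK/R$.
\end{proof}

We now return to the game, and set $z_t:=c_t-\bar c$ and $w_t:=y_t-2\bar c$.

\begin{lemma}\label{lem:static}
Let $\E X_0^2\le K$. Suppose that $X$ is admissible up to a time $T'\ge0$, and afterwards solves \eqref{eq:MV} with the coefficients \eqref{eq:coef} and $|e|\le n^{-1/2}$. If $y\le\frac32$ on $[T',T]$, then $X$ is admissible on $[0,T]$. Moreover, on $[T',T]$:
\begin{itemize}
\item[\textup{(a)}] $2z_t-z_t^+=w_t+o(1)$;
\item[\textup{(b)}] if $|z_t|\ge2R^{-1/2}$, then $h_t=\one_{\{z_t>0\}}$ on $\{|X_t|\le\sqrt R\}$, and $H_t=\one_{\{z_t>0\}}+o(1)$;
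\item[\textup{(c)}] $\theta_t=\frac12w_t+o(1)$ on $\{|X_t|\le\sqrt R\}$, and $J_t=\frac12-\frac38H_t+w_t\,\E\psi'(X_t)+o(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $0\le c_t\le\E b_t^+\le y_t+1+n^{-1/2}$, so $-\frac14\le z_t\le\frac52+n^{-1/2}$. Thus \eqref{eq:adm} holds with $\theta_t=(z_t-\tanh(X_t/R)+e)/(1+h_t)$, and $|\theta_t|\le4$. The numerator is positive on $\{X_t\le-R\}$, so $h_t=1$ there.

It follows that $(b_t+c_t)^+-\Lambda(\psi(X_t))$ is bounded by $4$. On $\{|X_t|\le\sqrt R\}$ we have $\Lambda(1+|X_t|)=0$ and $|b_t+c_t-z_t|<2R^{-1/2}$. This event has probability $1-o(1)$ by Lemma \ref{lem:tail}. We obtain (b), and also $2c_t=y_t+z_t^++o(1)$, which is (a). On the same event, (a) and (b) give $\theta_t=\frac12w_t+o(1)$. We insert this in \eqref{eq:psi}, and use $a_R\to\frac12$ and $\E(1+h_t)^{-2}=1-\frac34H_t$.
\end{proof}

From now on we measure time in units of $8n$, unless we refer to the \emph{original units}. The quantities $y,z,w,J,\theta$ keep their values. Setting $J=0$ before the initial time, we have
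\begin{equation}\label{eq:renewal}
w=\kappa*J-2\bar c+o(1).
\end{equation}
For large $n$, an interaction bounded by $K$ in the new unit, or in a longer one, is bounded by $n^{-1/2}$ in the original units.

\section{Proof of Theorems \ref{thm:cycles} and \ref{thm:N}}\label{sec:cycles}
We take $\kappa$ close to a Gaussian density with a large mean. The next lemma shows that a change of sign stays sharp when it goes once around the feedback loop. Fix $\Gamma>1$ and $\eta\in(0,1)$ such that
\[
\int_{|s|>\Gamma-1}\varphi\le\frac1{202},\qquad\int_{|s|\notin[\eta,1/\eta]}|s|e^{\Gamma|s|-s^2/2}\dd s\le\frac1{101},
\]
and put $\zeta:=\eta\varphi(\Gamma)/10<\frac1{20}$.

\begin{lemma}\label{lem:front}
Let $g:\R\to[-10,10]$ be measurable.
\begin{itemize}
\item[\textup{(a)}] If $g\ge\frac1{10}$ on $[t-\Gamma+1,t+\Gamma-1]$, then $\varphi*g(t)\ge\frac1{20}$.
\item[\textup{(b)}] Let $L\ge2\Gamma+1/\eta$. Suppose $g\le-\frac1{10}$ on $[-L,-\eta]$ and $g\ge\frac1{10}$ on $[\eta,L]$. Then there is $s^*\in(-\Gamma,\Gamma)$ such that $\varphi*g\le-\zeta$ on $[-\Gamma,s^*-\eta]$ and $\varphi*g\ge\zeta$ on $[s^*+\eta,\Gamma]$.
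\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from the choice of $\Gamma$. In (b), part (a) applied to $\pm g$ shows that $\varphi*g$ has a zero $s^*\in(-\Gamma,\Gamma)$. For $|t|\le\Gamma$,
\[
\frac{\dd}{\dd t}\frac{\varphi*g(t)}{\varphi(t)}=\int se^{ts-s^2/2}g(s)\dd s\ge\frac1{10}\int|s|e^{ts-s^2/2}\dd s-\frac{10.1}{101}\ge\frac1{10}.
\]
We integrate from $s^*$ and use $\varphi(t)\ge\varphi(\Gamma)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cycles}}
Let $\bar c=\frac18$. Take $D\ge\Gamma/\epsilon+3\Gamma+1/\eta+1$ so large that $\kappa$ can be chosen with $\|\kappa-\varphi(\cdot-D)\|_1\le\zeta/40$.

\medskip\noindent Step 1: The feedback rule. We have $y_0=o(1)$, and $w\ge-\frac14$ always. As long as $y\le\frac32$, Lemma \ref{lem:static}(c) gives $J\le\frac34+o(1)$, and then \eqref{eq:renewal} gives $y\le\frac34+o(1)$. Since $y$ is continuous, it never reaches $\frac32$ when $n$ is large.

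Put $g:=J-\frac14$ and $Y(t):=\varphi*g(t-D)$. Then $|g|\le10$, $g=-\frac14$ on $(-\infty,0)$, and $|w-Y|\le\zeta/2$ on $[0,\infty)$ for large $n$. Since $\psi'\le0$, Lemma \ref{lem:static} yields, for large $n$ and all $t\ge0$,
\begin{equation}\label{eq:rule}
\begin{aligned}
Y(t)\le-\zeta&\ \Longrightarrow\ z_t\le-\zeta/5,\quad H_t\le\epsilon,\quad g(t)\ge\tfrac1{10},\\
Y(t)\ge\zeta&\ \Longrightarrow\ z_t\ge\zeta/5,\quad H_t\ge1-\epsilon,\quad g(t)\le-\tfrac1{10}.
\end{aligned}
\end{equation}

\noindent Step 2: Induction. Let $t_{-1}:=-\infty$ and $t_0:=0$. We construct $t_k$, with $|t_k-t_{k-1}-D|\le\Gamma$ for $k\ge1$, such that
\begin{equation}\label{eq:ind}
(-1)^kg\le-\tfrac1{10}\text{ on }[t_{k-1}+\eta,t_k-\eta],\qquad(-1)^kY\le-\zeta\text{ on }[t_k+\eta,t_k+D-\Gamma].
\end{equation}
For $k=0$, this follows from Lemma \ref{lem:front}(a). Assume \eqref{eq:ind} for some $k$. By \eqref{eq:rule}, $(-1)^kg\ge\frac1{10}$ on $[t_k+\eta,t_k+D-\Gamma]$. Lemma \ref{lem:front}(b), applied to $(-1)^kg(t_k+\cdot)$, provides $t_{k+1}:=t_k+D+s^*$ with
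\[
(-1)^kY\le-\zeta\text{ on }[t_k+\eta,t_{k+1}-\eta],\qquad(-1)^kY\ge\zeta\text{ on }[t_{k+1}+\eta,t_k+D+\Gamma].
\]
By \eqref{eq:rule} again, $(-1)^kg\ge\frac1{10}$ on $[t_k+\eta,t_{k+1}-\eta]$. Lemma \ref{lem:front}(a) then gives $(-1)^kY\ge\zeta$ on $[t_k+D+\Gamma,t_{k+1}+D-\Gamma]$. This proves \eqref{eq:ind} for $k+1$.

We finally take $D$ as the unit of time. The equilibrium is $\epsilon$-cyclic by \eqref{eq:rule}, and $c_t$ does not converge. When $e=0$, $c_t=c(\mu_t)$ is a weakly continuous function of $\mu_t$, so $\mu_t$ does not converge either.\qed

\subsection{Proof of Theorem \ref{thm:N}}
Define $y,J,z,w$ with empirical averages in place of expectations, and let $T^*$ be the first time at which $y=\frac32$. Lemma \ref{lem:static} and Steps 1--2 above are deterministic consequences of two estimates: Lemma \ref{lem:tail}, used for finitely many $\rho$, and Proposition \ref{prop:renewal}. Fix $n$ large. It suffices to prove these estimates for all $t\le T^*\wedge e^{\alpha N}$, outside an event of probability $e^{-\alpha N}$. We may then extend $g$ by zero beyond $e^{\alpha N}$, run Steps 1--2 pathwise, and decrease $\alpha$.

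We work in the original units and stop all processes at $T^*$. The constants $C_n$ and $\alpha_n>0$ may depend on $n$ and change from line to line, but they do not depend on $N$ or $t$. Each $X^i$ has the drift of \eqref{eq:adm}. By \eqref{eq:N}, the diffusion matrix of $(X^i)_i$ has operator norm at most $C_n$. Its diagonal entries are $\sigma^2(X^i)/(1+h^i)^2+O(C_n/N)$, and they are at least $\frac14$.

\medskip\noindent Step 1: Tails at a fixed time $t$. Since $|V''|\le CV$, the drift of $V(X^i)$ is at most $\frac\lambda2(C-V(X^i))$ for large $N$. Set
\[
\phi(s,x):=1+\rho^{-1}\big[e^{-\lambda(t-s)/2}V(x)+C(1-e^{-\lambda(t-s)/2})\big].
\]
Then each $\phi(s,X^i_s)$ has nonpositive drift. Let $Z_s:=\sum\log\phi(s,X^i_s)$ and $\Sigma_s:=\sum|\partial_x\log\phi(s,X^i_s)|^2$, where both sums run over $\{i:|X^i_0|\le M\}$. The drift of $Z$ is at most $-\Sigma/8$, and $\dd\langle Z\rangle\le C_n\Sigma\,\dd s$. Hence $e^{\alpha_nZ}$ is a supermartingale for small $\alpha_n$.

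As $Z_0\le CN/\rho$, we get $Z_t\le(C+1)N/\rho$ outside an event of probability $e^{-\alpha_nN/\rho}$. Each index with $V(X^i_t)\ge\rho$ contributes at least $\log2$ to $Z_t$, and at most $KN/M^2$ indices were omitted. This is the estimate of Lemma \ref{lem:tail} at time $t$.

\medskip\noindent Step 2: Short intervals. Stop $s\mapsto\frac1N\sum_i|X^i_s-X^i_t|^2$ when it reaches $M^{-2}$. Its drift is at most $C_n$, and its quadratic variation grows at rate at most $C_n/N$. So, for some $\Delta=\Delta_n\in(0,1/M)$, it stays below $M^{-2}$ on $[t,t+\Delta]$ outside an event of probability $e^{-\alpha_nN}$. In that case $y$ moves by at most $2/M$, and at most a fraction $M^{-2}$ of the agents moves by more than $1$. As $V(x')\le CV(x)$ for $|x-x'|\le1$, both estimates extend from $t$ to $[t,t+\Delta]$.

\medskip\noindent Step 3: The renewal equation at a fixed time. The empirical version of \eqref{eq:ito} has two additional terms. One is a drift of size $O(C_n/N)$. The other is a martingale with quadratic variation at most $C_n/N$, because $t-s_0\le C_n$. Their sum is at most $1/n$ in absolute value, outside an event of probability $2e^{-\alpha_nN}$. Given the tail estimate on $[s_0,t]$, the rest of the proof of Proposition \ref{prop:renewal} is unchanged.

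A union bound over the grid $\Delta\mathbb N$, up to time $e^{\alpha N}$ with $\alpha$ small, completes the proof.\qed

\section{Proof of Theorem \ref{thm:chaos}}\label{sec:chaos}
\subsection{A delayed relay that iterates a given map}
\begin{lemma}\label{lem:relay}
Let $f:\R\to[2+\epsilon,3-\epsilon]$ be smooth. There are $\eta,\upsilon\in(0,\epsilon)$ and $C_1\ge1$ with the following property. For every $P\ge10$, there are a level $\gamma\in(0,C_1]$, a smooth compactly supported kernel $\omega\ge0$ that vanishes on $(-\infty,1]$, with $P\le\|\omega\|_1\le C_1P$, and histories $\beta^x:(-\infty,0)\to\{0,1\}$, $x\in[2,3]$, such that the following holds.

Let $\beta:\R\to[0,1]$ be a measurable extension of $\beta^x$, and let $m:=\omega*\beta$. Suppose that, for $t\ge0$,
\begin{equation}\label{eq:relay}
\beta_t=1\ \text{ if }m_t<\gamma-\upsilon,\qquad\beta_t=0\ \text{ if }m_t>\gamma+\upsilon .
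\end{equation}
Then $m\le C_1$ on $\R$, and there are times $0=t_0<t_1<\cdots$ such that $(-1)^k(m-\gamma)>\upsilon$ on $[t_k+\eta,t_{k+1}-\eta]$. The lengths of these busts and booms satisfy the conclusions of Theorem \ref{thm:chaos}\textup{(i)}.
\end{lemma}
\begin{proof}
Step 1: The kernel. Take a smooth $\chi:\R\to[0,1]$ supported in $[1.6,3.4]$ and equal to $1$ on $[1.7,3.3]$, and let $\Xi(t):=\int_{-\infty}^t\chi$. Take a smooth $F\ge0$ supported in $[1.7,3.3]$ and equal to $5-f$ on $[1.8,3.2]$. Let $A:=1+\|F'\|_\infty$. Let $\Theta\ge100A$ be large, and put $d:=A/\Theta$.

Let $\omega_0$ be smooth and equal to $(A+d)\chi$ on $(-\infty,3.3]$. Let it increase to $\Theta$ on $[3.3,3.4]$, equal $\Theta$ on $[3.4,P]$, decrease to $0$ on $[P,P+2/\Theta]$ with integral $1$ there, and vanish afterwards. The shapes of the two transitions do not depend on $P$. Set
\[
\omega(t):=\omega_0(t)+A\chi(t-P)+(A\chi+F')(t-2P),\qquad\gamma:=A\,\Xi(\infty)+\gamma_1,\qquad\gamma_1:=d\,(\Xi(2)+2).
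\]
Then $2.3d\le\gamma_1\le2.4d$ and $\gamma<\Theta/20$.

We consider patterns $\bar\beta$ that equal $1$ on booms with lengths in $[2,3]$, and $0$ on busts with lengths $P-s$, where $1\le\Theta s\le2$. The history $\beta^x$ vanishes in the distant past. It then consists of a boom of length $2$, a bust of length $P-1/\Theta$, a boom of length $x$, and the first $5$ time units of a bust. In the next two steps we compute $\bar m:=\omega*\bar\beta$ when the current phase starts at time $0$ and never ends. Only the last two completed booms meet the support of $\omega$.

\medskip\noindent Step 2: A bust. Suppose that the last boom had length $T$ and followed a bust of length $P-s'$.

On $[0,1.6]$ we have $\bar m'(t)\ge\omega(t+T)-\omega(t+T+P-s')\ge d$. On $[1.6,P-0.1]$, the interval $[t,t+T]$ meets $[3.4,P]$ in length at least $0.1$, so $\bar m\ge\Theta/10$. For $0\le s\le0.1$, the two booms contribute to $\bar m(P-s)$ the amounts
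\[
\Theta s+1+A\,\Xi(T-s)\qquad\text{and}\qquad A\,\Xi(\infty)-A\,\Xi(T-s-s')-F(T-s-s').
\]
Therefore
\[
\bar m(P-s)-\gamma=\Theta s-4+f(T-s-s')+As'-\gamma_1 .
\]
This has slope at least $\Theta/2$ in $s$. Its unique zero satisfies
\begin{equation}\label{eq:bust}
\Theta s=4-f(T)+O(A/\Theta).
\end{equation}

\noindent Step 3: A boom. Suppose that the preceding phases, from the most recent, had lengths $P-s$, $T$ and $P-s'$. For $0\le t\le3.2$, put $t':=t+T-s$. Adding the contributions of the current boom and the last two gives
\[
\bar m(t)-\gamma=d\,\Xi(t)+A\int_{t-s}^t\chi+\int_{P+t-s}^\infty\omega_0+A\int_{t'-s'}^{t'}\chi-F(t'-s')-\gamma_1 .
\]
We read off the following.
\begin{itemize}
\item On $[0,s]$, the derivative is at most $-\Theta+A$.
\item On $[s,4/\Theta]$, the integral of $\omega_0$ is at most $1$ and $F(t'-s')\ge2$. So $\bar m-\gamma\le-1$.
\item On $[4/\Theta,1.6]$, the first three terms vanish. So $\bar m-\gamma\le As'-\gamma_1\le-0.3d$.
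\item On $[1.6,3.2]$, only the first two terms and $\gamma_1$ remain.
\end{itemize}
On $[1.8,3.2]$, the last point gives
\begin{equation}\label{eq:boom}
\bar m(t)-\gamma=d\,(t-4+\Theta s).
\end{equation}
On $[1.6,1.8]$, it gives $\bar m-\gamma\le\bar m(1.8)-\gamma\le-d/5$.

\medskip\noindent Step 4: Induction. In both cases, the phase splits into three intervals. On the first, $\bar m$ moves in the required direction with slope at least $d$ in absolute value. On the second, $\bar m-\gamma$ has the required sign and absolute value at least $d/5$. On the third, $\bar m$ crosses $\gamma$ with slope at least $d$ in absolute value.

Define $t_{k+1}$ as the first zero of $m-\gamma$ after $t_k$. Suppose that the conclusion holds up to $t_k$, with all completed phases as in Step 1. Let $\bar\beta$ be the pattern with these switching times and no later one. If $\beta=\bar\beta$ on $(-\infty,t-1]$ outside the $\eta$-neighborhoods of the switching times, then
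\begin{equation}\label{eq:C1}
|m-\bar m|(t)+|m'-\bar m'|(t)\le C\eta .
\end{equation}
Here $C$ does not depend on $P$, since $\omega$ is bounded in $C^1$ and only boundedly many switching times matter. For small $\eta$, the three properties above therefore hold for $m$, with halved constants.

We have $m(t_k)=\gamma$ for $k\ge1$, while for $k=0$ we start in the second interval. It follows that $t_{k+1}$ is within $O(\eta/d)$ of the zero of $\bar m-\gamma$ in the third interval. It also follows that $(-1)^k(m-\gamma)>\upsilon:=d\eta/4$ on $[t_k+\eta,t_{k+1}-\eta]$, so that $\beta=\bar\beta$ there by \eqref{eq:relay}. The argument is not circular: \eqref{eq:C1} at time $t$ uses $\beta$ only up to $t-1$, so we may advance in steps of length $\frac12$.

We choose $\Theta$ large and then $\eta$ small. By \eqref{eq:bust}, the bust after a boom of length $T$ has length $P-s$ with $|\Theta s-4+f(T)|\le\epsilon/2$. By \eqref{eq:boom}, the next boom has length within $\epsilon/2$ of $4-\Theta s$, hence within $\epsilon$ of $f(T)$. As $f$ takes values in $[2+\epsilon,3-\epsilon]$, both phases are again as in Step 1. Finally, $\omega\le\Theta$ and boundedly many booms contribute to $m_t$, so $m\le C_1$.
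\end{proof}

\subsection{Proof of Theorem \ref{thm:chaos} (i)}
After approximating $f$ and decreasing $\epsilon$, we may assume that Lemma \ref{lem:relay} applies. The difficulty is the term $w_t\E\psi'(X_t)$ in Lemma \ref{lem:static}(c). We make $w$ small by taking $P$ large. This term is then almost linear in $w$, and can be cancelled by the choice of $\kappa$. Put $\vartheta:=\upsilon/(48C_1^2)$. We choose $P$ large, then $\kappa$, and then $n$ large.

\medskip\noindent Step 1: The economy. Define
\[
\tilde\omega:=\frac{2\omega}{3\|\omega\|_1},\qquad\kappa^*:=\sum_{i\ge0}2^{-i}\tilde\omega^{*(i+1)},\qquad2\bar c:=\frac12-\frac{3\gamma}{8\|\omega\|_1}.
\]
Then $\kappa^*$ is a probability density, $\kappa^*=\tilde\omega+\frac12\kappa^**\tilde\omega$, and $\bar c\in(0,\frac14]$ for large $P$. For $\beta:\R\to[0,1]$, let $w^\beta:=(\gamma-\omega*\beta)/(4\|\omega\|_1)$. By direct substitution,
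\begin{equation}\label{eq:lin}
w^\beta=\kappa^**\big(\tfrac12-\tfrac38\beta-\tfrac12w^\beta\big)-2\bar c .
\end{equation}
Choose $\kappa$ as in Section \ref{sec:renewal} with $\|\kappa-\kappa^*\|_1\le\vartheta/P$, and take the coefficients \eqref{eq:coef}.

\medskip\noindent Step 2: The initial laws. For $t<0$, put $\beta_t:=\beta^x_t$ and $\hat w_t:=w^\beta_t$, so that $|\hat w_t|\le C_1/(4P)$. Start \eqref{eq:adm} from $0$ at time $-S-1$. Use $\theta_t=\hat w_t/2$, with $h_t=\beta_t$ on $\{X_t>-R\}$ and $h_t=1$ otherwise. This scalar equation has bounded measurable coefficients and is uniformly elliptic. It therefore has a weak solution, unique in law; see \cite[Theorem 2.6.1]{Kr} and \cite[Exercise 7.3.3]{SV}. Let $\nu_x$ be the law of $X_0$. Its moments are finite because the coefficients are bounded.

Continue $X$ by any equilibrium started from $\nu_x$. For $t\ge0$, put $\hat w_t:=w_t$. Put $\beta_t:=\one_{\{z_t>0\}}$ if $|z_t|\ge2R^{-1/2}$, and $\beta_t:=H_t$ otherwise. Let $t^*:=\inf\{t\ge0:|w_t|\ge C_1/P\}$. By \eqref{eq:psi} and Lemma \ref{lem:tail} for negative times, and by Lemma \ref{lem:static} afterwards,
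\begin{equation}\label{eq:J}
J_t=\tfrac12-\tfrac38\beta_t+\hat w_t\,\E\psi'(X_t)+o(1),\qquad-S\le t<t^*.
\end{equation}

\noindent Step 3: Linearization. We claim that
\begin{equation}\label{eq:mix}
|\hat w_t|\,\big|\E\psi'(X_t)+\tfrac12\big|\le\vartheta C_1/P,\qquad-S\le t<t^*.
\end{equation}
The diffusion $\dd\bar X=(1+|\bar X|)\dd W$ is positive recurrent, with a symmetric invariant law. As $n\to\infty$, $\psi'+\frac12$ converges uniformly to the odd function $x/(2+2|x|)$. The tail bound of Lemma \ref{lem:tail} does not depend on $P$ or $\kappa$. Hence there is $\tau_0$, depending only on $\vartheta$, with the following property for large $n$: if $\bar X_0$ satisfies that tail bound, then $|\E\psi'(\bar X_\tau)+\frac12|\le\vartheta/2$ for all $\tau\ge\tau_0/4$.

If $|\hat w_t|\le\vartheta/P$, then \eqref{eq:mix} is trivial. Otherwise, consider the interval that ends at $t$ and has length $\tau_0$ in the original units. By \eqref{eq:renewal}, $w$ varies by $o(1)$ on its nonnegative part. So, by Lemma \ref{lem:static} and Step 2, on this interval and on $\{|X|\le\sqrt R\}$, the value of $h$ is deterministic and $|\theta|\le C_1/P$.

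In the original units, compare $X$ on this interval with the solution of $\dd X'=(1+|X'|)\dd W/(1+h)$, using the same deterministic $h$, the same noise and the same starting point. The process $X'$ is a deterministic time change of $\bar X$, with rate in $[\frac14,1]$. By Gronwall's inequality, $\E\sup|X-X'|^2\le C(\tau_0)(C_1/P)^2$ up to the exit of $X$ from $[-\sqrt R,\sqrt R]$. This exit has probability $o(1)$. For large $P$, and then large $n$, we get $|\E\psi'(X_t)+\frac12|\le\vartheta$. This proves \eqref{eq:mix}.

\medskip\noindent Step 4: Conclusion. Insert \eqref{eq:J} and \eqref{eq:mix} in \eqref{eq:renewal}, and subtract \eqref{eq:lin}. For large $n$ we obtain
\[
\big|w-w^\beta+\tfrac12\kappa*(\hat w-w^\beta)\big|\le3\vartheta C_1/P\qquad\text{on }[0,t^*].
\]
Since $\hat w=w^\beta$ at negative times, it follows that
\[
|w-w^\beta|\le6\vartheta C_1/P=\upsilon/(8C_1P)=:\zeta_1\qquad\text{on }[0,t^*].
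\]
If $m_t<\gamma-\upsilon$, then $w^\beta_t\ge2\zeta_1$. Hence $z_t\ge\zeta_1/3$, $\beta_t=1$ and $H_t\ge1-\epsilon$. In the same way, $m_t>\gamma+\upsilon$ gives $z_t\le-\zeta_1/3$, $\beta_t=0$ and $H_t\le\epsilon$. Thus \eqref{eq:relay} holds on $[0,t^*)$.

Suppose $t^*<\infty$. Redefine $\beta$ on $[t^*,\infty)$ by $\beta=\one_{\{m<\gamma\}}$. This can be done step by step, since $\omega$ vanishes on $(-\infty,1]$. Lemma \ref{lem:relay} gives $m\le C_1$, so $|w_{t^*}|\le C_1/(4P)+\zeta_1<C_1/P$. This contradicts the continuity of $w$. Hence $t^*=\infty$, and Lemma \ref{lem:relay} gives the result.\qed

\subsection{Proof of Theorem \ref{thm:chaos} (ii)}
Choose a continuous $f:[2,3]\to[2,3]$ that maps every subinterval of length $\epsilon/4$ onto $[2,3]$. Apply (i) with a small accuracy $\epsilon'<\epsilon/4$, to be chosen depending only on $f$ and $\epsilon$. By Step 4 above, there are constants $c^*$ and $\zeta_2>0$ such that every equilibrium started from some $\nu_x$ satisfies
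\begin{equation}\label{eq:gap}
(-1)^k(c_t-c^*)\le-\zeta_2\qquad\text{on }[t_k+\epsilon',t_{k+1}-\epsilon'].
\end{equation}
Given $(a_k)$, choose closed intervals $I_k\subset[2+\epsilon/4,3-\epsilon/4]$ of length $\epsilon/4$, all of whose points are within $\epsilon/2$ of $a_k$.

\medskip\noindent Step 1: A continuum of equilibria. Fix a horizon $T$, and let $\mathcal C:=C([0,T],[0,\sup b])$. For $(x,c_\cdot)\in[2,3]\times\mathcal C$, solve the SDE in \eqref{eq:MV} with this given function $c_\cdot$ and with initial law $\nu_x$. Let $\Psi(x,c_\cdot)_t:=c(\mathcal L(X_t))$. The coefficients are bounded and $\mu\mapsto c(\mu)$ is Lipschitz for the $1$-Wasserstein distance. So $\Psi$ takes values in a uniformly $\frac12$-H\"older, hence relatively compact, subset of $\mathcal C$.

The map $\Psi$ is continuous. Indeed, $b$ is strictly decreasing, so convergence of $(x,c_\cdot)$ implies almost everywhere convergence of the coefficients, including those at negative times. By Krylov's estimate \cite[Chapter 2]{Kr}, every limit law solves the limiting equation, and that equation is unique in law.

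The continuation theorem of Leray, Schauder and Browder \cite{LS,Br} says the following. If $\mathcal C$ is a nonempty closed bounded convex subset of a Banach space and $\Psi:[2,3]\times\mathcal C\to\mathcal C$ is continuous with relatively compact range, then $\{(x,c_\cdot):\Psi(x,c_\cdot)=c_\cdot\}$ contains a compact connected set $\mathcal K_0$ that projects onto $[2,3]$. Each point of $\mathcal K_0$ extends to an equilibrium on $[0,\infty)$, so (i) applies to it.

\medskip\noindent Step 2: Nested continua. Consider the indices $k\ge1$ with $(k+1)(P+3)\le T$. On $\mathcal K_0$, let $\tau_0:=x$. Let $\tau_k$ be the integral of $\min\{1,(c_t-c^*)^+/\zeta_2\}$ over the $k$-th boom, enlarged by $1$ on each side. By \eqref{eq:gap}, $|\tau_k-T_k|\le2\epsilon'$.

The function $\tau_k$ is continuous. Indeed, by \eqref{eq:gap}, the switching times of nearby points of $\mathcal K_0$ differ by at most $2\epsilon'$, and the integrand vanishes near both ends of the enlarged interval. Extend $f$ by constants outside $[2,3]$. For small $\epsilon'$, we then have $|\tau_{k+1}-f(\tau_k)|<\epsilon/4$.

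Suppose that $\mathcal K_k\subset\mathcal K_0$ is compact and connected, with $\tau_k(\mathcal K_k)=I_k$, where $I_0:=[2,3]$. Since $f(I_k)=[2,3]$, the interval $\tau_{k+1}(\mathcal K_k)$ contains $I_{k+1}$. Some connected component $\mathcal K_{k+1}$ of $\mathcal K_k\cap\tau_{k+1}^{-1}(I_{k+1})$ must meet the preimages of both endpoints of $I_{k+1}$. Otherwise this compact set would split into two disjoint compact sets separating the two preimages, and $\mathcal K_k$ would be disconnected. Then $\tau_{k+1}(\mathcal K_{k+1})=I_{k+1}$.

For each $T$, we thus obtain a fixed point with $\tau_k\in I_k$ for all the indices considered. Let $T\to\infty$. By the Arzel\`a--Ascoli theorem and the continuity of $\Psi$ and of the $\tau_k$, a subsequence converges to an equilibrium with $\tau_k\in I_k$ for all $k\ge1$. It satisfies $|T_k-a_k|\le\epsilon/2+2\epsilon'\le\epsilon$.\qed

\end{document}
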